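\documentclass[10pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\mbA{\mathbf{A}}
\def\mbB{\mathbf{B}}
\def\mbJ{\mathbf{J}}
\def\mbL{\mathbf{L}}
\def\mbX{\mathbf{X}}
\def\mbY{\mathbf{Y}}
\def\Kr{\mathcal{K}^r}
\def\cD{\mathcal{D}}
\def\cQ{\mathcal{Q}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{From Cube Coverings to Uniform Recovery:\\ Short Proofs for Quantized Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs of the uniform guarantees of Eamaz, Yeganegi, and Soltanalian for matrix completion under \emph{dithered scalar quantization}. We cover the bounded low-rank matrices by small axis-parallel cubes. A threshold that falls between two cubes separates every matrix in one from every matrix in the other, so the one-bit recovery theorem follows from $(1-p)^m\leq e^{-pm}$ and a single union bound. Counting these thresholds gives the version with sign flips, and Hoeffding's inequality at the corners of the cubes gives the quasi-isometric embedding. All constants are explicit, and sampling may be with or without replacement. The argument also improves the decay of the one-bit Frobenius error from $m^{-1/4}$ to $m^{-1/2}$ in the number of samples $m$, up to logarithms.
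\end{abstract}

\section{Introduction}
Matrix completion asks for a low-rank matrix given a sample of its entries. In a digital system each sampled entry is stored with finitely many bits, and sometimes with only one. Many matrices then produce the same data, and the accuracy of a reconstruction that matches the data depends on how far apart these matrices can be.

\emph{Dithering} shifts the quantization thresholds at random, so that even nearby values have a chance of being distinguished. Eamaz, Yeganegi, and Soltanalian \cite{eys} showed that, with uniform dithers, any two bounded low-rank matrices with the same quantized samples are close. Their main results are a quasi-isometric embedding for the scalar quantizer and a Frobenius-norm guarantee for one-bit data. This paper derives both from one elementary covering.

\subsection{Related Works}
One-bit matrix completion was introduced in \cite{davenport}, with a likelihood-based estimator for a fixed matrix. In that setting, squared errors of order $1/m$ were obtained in \cite{klopp,soni}, up to logarithms. The guarantees in \cite{eys} instead hold for all pairs of matrices at once. Uniform bounds for low-rank prediction were given earlier in \cite{srebro} by counting sign patterns, a method that rests on Warren's theorem from real algebraic geometry.

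For quantized embeddings, the jumps of the quantizer have been handled by softening the distance \cite{plan,jacques17} or by counting the coordinates at which a jump is near \cite{xu}. The embedding in \cite{eys} follows the softening argument of \cite{jacques17}. Its one-bit theorem follows the finite-volume approach of \cite{fvp}, which studies the average distance from the signal to the thresholds.

The closest precedent for our one-bit proof is the method of separating pairs of small balls and taking a union bound. It was used for Gaussian measurements in \cite{boufounos,jacques13,jacques16}; see \cite{dirksen} for separation by non-Gaussian dithered hyperplanes. Our embedding proof is an instance of the classical bracketing argument for uniform laws of large numbers \cite[Section~2.4]{vdv}. Our covering combines Auerbach's maximum-volume basis, also known as a barycentric spanner \cite{awerbuch}, with the discretization of bounded matrix factors used in \cite{soni}. We claim none of these devices as new.

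\subsection{Motivations}
Most of the work in \cite{eys} goes into passing from a Frobenius-norm net to the whole set of matrices. For the embedding, this takes a family of softened distances, an estimate of their bias, and a continuity lemma that splits the samples into two classes. For one-bit data, it takes two nested covering arguments, after which the error is extracted through midpoint matrices and the parallelogram law.

In matrix completion, however, each measurement is a nondecreasing function of a single entry. Its values on a cube therefore lie between its values at two opposite corners. This observation makes all of the steps above unnecessary.

\subsection{Contribution}
Proposition~\ref{prop} and Theorem~\ref{thm_l1} imply the embedding and the $\ell_1$ guarantee of \cite[Proposition~1 and Theorem~2]{eys}. Theorems~\ref{thm_one} and~\ref{thm_flip} give the one-bit guarantees of \cite[Theorems~3 and~4]{eys}, with $\epsilon^{-1}$ in place of $\epsilon^{-2}$ in the sample size. The only results we use without proof are the inequalities of Maclaurin (for sampling without replacement), Markov, and Hoeffding (for the embedding only).

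One point in the one-bit statement of \cite{eys} needs correction. The constant in its failure probability is called universal there, but it has to depend on the bound $\alpha$ on the entries. Corollary~\ref{cor_source} proves the statement for all values of the parameters, with absolute constants whenever $\alpha\epsilon\leq1$. Remark~\ref{rem} shows that the dependence outside this range cannot be avoided.

\subsection{Notation}
Matrices are written in bold, and $X_\omega$ is the entry of $\mbX\in\mathbb{R}^{n_1\times n_2}$ at the position $\omega=(i,j)$. We put $N=n_1n_2$ and write $\mbJ$ for the all-ones matrix. The entrywise $\ell_1$, $\ell_2$, and $\ell_\infty$ norms are $\|\cdot\|_1$, $\|\cdot\|_{\mathrm{F}}$, and $\|\cdot\|_{\max}$. The length of an interval $G$ is $|G|$, and $\mathcal{U}_{[a,b]}$ is the uniform distribution on $[a,b]$. Logarithms are natural and $\operatorname{sgn}(0)=1$. For $\alpha>0$ and $1\leq r\leq\min(n_1,n_2)$, let
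\begin{equation}
\Kr=\left\{\mbX\in\mathbb{R}^{n_1\times n_2}\mid\operatorname{rank}(\mbX)\leq r,\ \|\mbX\|_{\max}\leq\alpha\right\}.
\end{equation}
Its radius is $\|\Kr\|=\sup_{\mbX\in\Kr}\|\mbX\|_{\mathrm{F}}=\alpha\sqrt{N}\geq r\alpha$.

\section{Quasi-Isometry for Quantized Matrix Completion}
We first describe the quantizer and the sampling model. We then construct the covering and state the embedding.

\subsection{Scalar Quantization}
For a resolution $\Delta>0$ and a dither $\tau$, define
\begin{equation}
\cQ_{\Delta}(x)=\Delta\left(\left\lfloor\frac{x}{\Delta}\right\rfloor+\frac12\right),\qquad \cQ_{\Delta,\tau}(x)=\cQ_\Delta(x+\tau).
\end{equation}
Both functions are nondecreasing. The following fact is standard; see, e.g., \cite{jacques17,xu}.

\begin{lemma}
\label{lem_dither}
For $a,b\in\mathbb{R}$ and $\tau\sim\mathcal{U}_{[-\Delta/2,\Delta/2]}$, the variable $|\cQ_{\Delta,\tau}(a)-\cQ_{\Delta,\tau}(b)|$ is at most $|a-b|+\Delta$ and has mean $|a-b|$.
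\end{lemma}
\begin{IEEEproof}
The function $\cQ_\Delta(x)-x$ has absolute value at most $\Delta/2$, which gives the first claim. It is also $\Delta$-periodic with average zero, so $\mathbb{E}\cQ_{\Delta,\tau}(x)=x$. For $a\geq b$, monotonicity lets us drop the absolute value, and the second claim follows.
\end{IEEEproof}

\subsection{Quantized Matrix Completion}
\label{ss_model}
The positions $\omega_1,\dots,\omega_m$ are drawn uniformly, with or without replacement. The dithers $\tau_1,\dots,\tau_m$ are i.i.d.\ and independent of the positions. For every bounded measurable $f\geq0$,
\begin{equation}
\label{product}
\mathbb{E}\prod_{k=1}^m f(\omega_k,\tau_k)\leq\big(\mathbb{E}f(\omega_1,\tau_1)\big)^m.
\end{equation}
With replacement this is an equality, by independence. Without replacement, it is Maclaurin's inequality \cite[Theorem~52]{hlp},
\[
\binom{N}{m}^{-1}\sum_{|S|=m}\ \prod_{\omega\in S}a_\omega\leq\Big(\frac1N\sum_\omega a_\omega\Big)^m,
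\]
applied to the $N$ nonnegative numbers $a_\omega=\mathbb{E}f(\omega,\tau_1)$.

\begin{definition}
The \emph{$\rho$-cube} with lower corner $\mbL\in\mathbb{R}^{n_1\times n_2}$ is the set of all $\mbX$ with $L_\omega\leq X_\omega\leq L_\omega+\rho$ for every $\omega$.
\end{definition}

\begin{lemma}
\label{lem_cubes}
For every $\rho>0$, the set $\Kr$ is covered by a family of $\rho$-cubes, each meeting $\Kr$, whose number is
\begin{equation}
M\leq\left(1+\frac{4r\alpha}{\rho}\right)^{r(n_1+n_2)}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\mbX\in\Kr$ have rank $q\geq1$. Choose $q$ of its rows $\mathbf{b}_1,\dots,\mathbf{b}_q$ that span a parallelepiped of the largest $q$-dimensional volume. Every row of $\mbX$ has the form $\sum_l a_l\mathbf{b}_l$. Substituting this row for $\mathbf{b}_l$ multiplies the volume by $|a_l|$, so $|a_l|\leq1$. After padding with zeros, we can thus fix for every $\mbX\in\Kr$, including $\mbX=\mathbf{0}$, a factorization
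\[
\mbX=\mbA\mbB,\qquad \mbA\in[-1,1]^{n_1\times r},\quad\mbB\in[-\alpha,\alpha]^{r\times n_2}.
\]
Partition each of $[-1,1]$ and $[-\alpha,\alpha]$ into $K=\lceil4r\alpha/\rho\rceil$ intervals of equal length. Label $\mbX$ by the intervals that contain the $r(n_1+n_2)$ entries of its factors. If $\mbA\mbB$ and $\mbA'\mbB'$ have the same label, then
\[
\|\mbA\mbB-\mbA'\mbB'\|_{\max}\leq\|(\mbA-\mbA')\mbB\|_{\max}+\|\mbA'(\mbB-\mbB')\|_{\max}\leq\frac{2r\alpha}{K}+\frac{2r\alpha}{K}\leq\rho.
\]
Hence the matrices with a given label lie in the $\rho$-cube whose lower corner is their entrywise infimum. At most $K^{r(n_1+n_2)}$ labels occur.
\end{IEEEproof}

\subsection{Quasi-Isometric Quantized Embedding}
Let $\tau_k\sim\mathcal{U}_{[-\Delta/2,\Delta/2]}$. For arbitrary $\mbX,\mbY\in\mathbb{R}^{n_1\times n_2}$, the distance between their quantized samples is
\begin{equation}
\label{def_D}
\cD(\mbX,\mbY)=\frac1m\sum_{k=1}^m\left|\cQ_{\Delta,\tau_k}(X_{\omega_k})-\cQ_{\Delta,\tau_k}(Y_{\omega_k})\right|.
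\end{equation}

\begin{proposition}
\label{prop}
Let $\varepsilon\in(0,1)$ and suppose that
\begin{equation}
\label{m_multi}
m\geq2\varepsilon^{-2}r(n_1+n_2)\log\left(1+\frac{4r\alpha}{\varepsilon\Delta}\right).
\end{equation}
With probability at least $1-2e^{-\varepsilon^2m}$, all $\mbX,\mbY\in\Kr$ satisfy
\begin{equation}
\label{embed}
\left|\cD(\mbX,\mbY)-\frac1N\|\mbX-\mbY\|_1\right|\leq\varepsilon\|\mbX-\mbY\|_{\max}+9\varepsilon\Delta.
\end{equation}
\end{proposition}
The proof is in Appendix~\ref{app_prop}. To obtain \cite[Proposition~1]{eys}, note that $\|\cdot\|_{\max}\leq\|\cdot\|_{\mathrm{F}}$. Moreover, since $r\alpha\leq\|\Kr\|$ and $\log(1+4x)\leq4\log(1+x)$ for $x\geq0$, condition \eqref{m_multi} follows from the condition used there,
\[
m\geq8\varepsilon^{-2}r(n_1+n_2)\log\left(1+\frac{\|\Kr\|}{\varepsilon\Delta}\right).
\]

\begin{theorem}
\label{thm_l1}
Under the assumptions of Proposition~\ref{prop}, with probability at least $1-2e^{-\varepsilon^2m}$, all $\mbX,\mbY\in\Kr$ with the same quantized samples satisfy
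\begin{equation}
\|\mbX-\mbY\|_1\leq\varepsilon n_1n_2(2\alpha+9\Delta).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Use $\cD(\mbX,\mbY)=0$ and $\|\mbX-\mbY\|_{\max}\leq2\alpha$ in \eqref{embed}.
\end{IEEEproof}

\section{Analysis of One-Bit Matrix Completion}
From the previous section we need only \eqref{product} and Lemma~\ref{lem_cubes}.

\subsection{Dithered One-Bit Matrix Completion}
Let $\zeta\geq\alpha$ and $\tau_k\sim\mathcal{U}_{[-\zeta,\zeta]}$, with positions sampled as in Section~\ref{ss_model}. The one-bit data of $\mbX$ are
\begin{equation}
\mathbf{r}_x=\big(\operatorname{sgn}(X_{\omega_k}-\tau_k)\big)_{k=1}^m,
\end{equation}
and $\mathbf{r}_y$ denotes the data of $\mbY$.

\begin{definition}
The Hamming distance $d_{\mathrm{H}}(\mathbf{r}_x,\mathbf{r}_y)$ is the number of coordinates in which $\mathbf{r}_x$ and $\mathbf{r}_y$ differ. The matrices $\mbX$ and $\mbY$ are \emph{consistent} if this number is zero.
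\end{definition}

\subsection{Error Recovery Guarantee}
\begin{theorem}
\label{thm_one}
Let $\epsilon>0$ and suppose that
\begin{equation}
\label{m_one}
m\geq\frac{2\alpha}{\epsilon}\,r(n_1+n_2)\log\left(1+\frac{2r\alpha}{\epsilon}\right).
\end{equation}
With probability at least $1-e^{-\epsilon m/\alpha}$, all consistent $\mbX,\mbY\in\Kr$ satisfy
\begin{equation}
\label{err_one}
\|\mbX-\mbY\|_{\mathrm{F}}\leq4\sqrt{\epsilon\zeta n_1n_2}.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app_one}. It yields the following decay rate, which improves on the Frobenius rate $m^{-1/4}$ of \cite[Corollary~2]{eys}.

\begin{corollary}
If $m\geq2(n_1+n_2)$, then with probability at least $1-e^{-2r(n_1+n_2)}$ all consistent $\mbX,\mbY\in\Kr$ satisfy
\begin{equation}
\frac{\|\mbX-\mbY\|_{\mathrm{F}}^2}{n_1n_2}\leq32\alpha\zeta\,\frac{r(n_1+n_2)}{m}\log\left(1+\frac{m}{n_1+n_2}\right).
\end{equation}
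\end{corollary}
\begin{IEEEproof}
Take $\epsilon=\frac{2\alpha r(n_1+n_2)}{m}\log\big(1+\frac{m}{n_1+n_2}\big)$. The logarithm exceeds $1$, so $2r\alpha/\epsilon\leq m/(n_1+n_2)$. Thus \eqref{m_one} holds, and $\epsilon m/\alpha\geq2r(n_1+n_2)$.
\end{IEEEproof}

The next theorem allows the two sets of data to disagree.

\begin{theorem}
\label{thm_flip}
Under the assumptions of Theorem~\ref{thm_one}, with probability at least $1-e^{-\epsilon m/(2\alpha)}$, all $\mbX,\mbY\in\Kr$ satisfy
\begin{equation}
\label{err_flip}
\|\mbX-\mbY\|_{\mathrm{F}}\leq4\sqrt{\epsilon\zeta n_1n_2+\alpha\zeta n_1n_2\,\frac{d_{\mathrm{H}}(\mathbf{r}_x,\mathbf{r}_y)}{m}}.
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{app_flip}. The corresponding second term in \cite[Theorem~4]{eys} is $\zeta^2n_1n_2d_{\mathrm{H}}$. Since $\alpha\leq\zeta$, ours is no larger, whether or not the Hamming distance there is normalized by $m$. We now put the sample size and the probability in the form used in \cite[Theorems~3 and~4]{eys}.

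\begin{corollary}
\label{cor_source}
Let $\epsilon\in(0,1)$ and $\kappa\geq\alpha\epsilon$, and put $C=4\kappa$ and $c=1/(2\kappa)$. If
\begin{equation}
\label{m_source}
m\geq C\epsilon^{-2}r(n_1+n_2)\log\left(1+\epsilon^{-1}+\|\Kr\|\right),
\end{equation}
then with probability at least $1-e^{-c\epsilon^2m}$, \eqref{err_flip} holds for all pairs in $\Kr$ and \eqref{err_one} holds for all consistent pairs. One may take $\kappa=1$ if $\alpha\epsilon\leq1$, and $\kappa=\alpha$ in every case.
\end{corollary}
\begin{IEEEproof}
We have $\alpha/\epsilon\leq\kappa\epsilon^{-2}$ and $1+2r\alpha/\epsilon\leq(1+\epsilon^{-1}+\|\Kr\|)^2$. So \eqref{m_source} implies \eqref{m_one}, and Theorem~\ref{thm_flip} applies with $\epsilon/(2\alpha)\geq c\epsilon^2$.
\end{IEEEproof}

\begin{remark}
\label{rem}
The failure probability $3e^{-c\epsilon^2m}$ in \cite[Theorem~3]{eys} cannot hold with one constant $c$ for all $\alpha$. (The proof there absorbs the range $\alpha+\zeta$ of its random variables into $c$.) Fix $r$, $\epsilon$, and $\zeta=\alpha\geq20\epsilon$. Let $n_1=n_2=n$ be large and even, and let $m=n^2/2$. For any fixed $C$, \eqref{m_source} holds once $n$ is large enough. Let $\mbX$ equal $\alpha$ on a fraction $\theta\in(4\epsilon/\alpha,5\epsilon/\alpha]$ of the rows and $0$ elsewhere, and let $\mbY=-\mbX$. Then $\|\mbX-\mbY\|_{\mathrm{F}}^2=4\alpha^2\theta N$, which violates \eqref{err_one}. The pair is consistent whenever no sample falls in those rows. In both sampling models this has probability at least $(1-2\theta)^m\geq e^{-20\epsilon m/\alpha}$. Letting $n\to\infty$ forces $c\leq20/(\alpha\epsilon)$, while Corollary~\ref{cor_source} attains $c=1/(2\alpha\epsilon)$.
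\end{remark}

\appendices

\section{Proof of Proposition~\ref{prop}}
\label{app_prop}
Write $d(\mbX,\mbY)=\|\mbX-\mbY\|_1/N$. For fixed $\mbA,\mbB\in\mathbb{R}^{n_1\times n_2}$, Lemma~\ref{lem_dither} shows that $\cD(\mbA,\mbB)$ is an average of $m$ variables with mean $d(\mbA,\mbB)$ and values in $[0,b]$, where $b=\|\mbA-\mbB\|_{\max}+\Delta$. By Hoeffding's inequality \cite{hoeffding}, the bound
\begin{equation}
\label{fixed}
|\cD(\mbA,\mbB)-d(\mbA,\mbB)|\leq\varepsilon\left(\|\mbA-\mbB\|_{\max}+\Delta\right)
\end{equation}
fails with probability at most $2e^{-2\varepsilon^2m}$. This holds in both sampling models: combine Hoeffding's estimate $\mathbb{E}e^{t(Z-\mathbb{E}Z)}\leq e^{t^2b^2/8}$ for $Z\in[0,b]$ with \eqref{product} and Markov's inequality at $t=\pm4\varepsilon/b$.

Take the $M$ cubes of Lemma~\ref{lem_cubes} with $\rho=\varepsilon\Delta$, so that $M^2\leq e^{\varepsilon^2m}$ by \eqref{m_multi}. Consider the unordered pairs of distinct lower corners, together with the pair $(\mbL,\mbL+\rho\mbJ)$ for each lower corner $\mbL$. These are at most $\binom M2+M\leq M^2$ pairs, so \eqref{fixed} holds for all of them with probability at least $1-2e^{-\varepsilon^2m}$. It holds trivially when $\mbA=\mbB$.

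On this event, let $\mbX,\mbY\in\Kr$ lie in the cubes with lower corners $\mbL,\mbL'$. Since the quantizer is nondecreasing,
\[
\cD(\mbL,\mbX)\leq\cD(\mbL,\mbL+\rho\mbJ)\leq\rho+\varepsilon(\rho+\Delta)\leq3\rho,
\]
and likewise $\cD(\mbL',\mbY)\leq3\rho$. Both $\mbX-\mbL$ and $\mbY-\mbL'$ have entries in $[0,\rho]$, so $\|(\mbX-\mbY)-(\mbL-\mbL')\|_{\max}\leq\rho$. The triangle inequality, which $\cD$ satisfies by \eqref{def_D}, now gives
\begin{align*}
|\cD(\mbX,\mbY)-d(\mbX,\mbY)|&\leq6\rho+|\cD(\mbL,\mbL')-d(\mbL,\mbL')|+\rho\\
&\leq7\rho+\varepsilon\left(\|\mbX-\mbY\|_{\max}+\rho+\Delta\right)\\
&\leq\varepsilon\|\mbX-\mbY\|_{\max}+9\varepsilon\Delta,
\end{align*}
which is \eqref{embed}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm_one}}
\label{app_one}
Take the $M$ cubes of Lemma~\ref{lem_cubes} with $\rho=2\epsilon\zeta/\alpha\geq2\epsilon$, so that $M^2\leq e^{\epsilon m/\alpha}$ by \eqref{m_one}.

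Fix a pair of cubes with lower corners $\mbL,\mbL'$. Let $G_\omega$ be the open interval between $[L_\omega,L_\omega+\rho]$ and $[L'_\omega,L'_\omega+\rho]$, taken to be empty if they meet. Call the $k$-th sample a \emph{hit} if $\tau_k\in G_{\omega_k}$. A hit assigns one sign to all matrices in the first cube and the opposite sign to all matrices in the second. Both cubes meet $\Kr$, so $G_\omega\subset[-\zeta,\zeta]$, and each sample is a hit with probability
\[
p=\frac{1}{2\zeta N}\sum_\omega|G_\omega|.
\]
If $\mbX,\mbY\in\Kr$ lie in the two cubes, then $|X_\omega-Y_\omega|$ is at most $2\alpha$ and at most $|G_\omega|+2\rho$. Hence
\begin{equation}
\label{key}
\frac1N\|\mbX-\mbY\|_{\mathrm{F}}^2\leq\frac{2\alpha}{N}\sum_\omega\left(|G_\omega|+2\rho\right)=4\alpha\zeta p+8\epsilon\zeta.
\end{equation}

By \eqref{product}, the probability of no hit is at most $(1-p)^m\leq e^{-pm}$. So, except with probability $M^2e^{-2\epsilon m/\alpha}\leq e^{-\epsilon m/\alpha}$, every pair of cubes with $p>2\epsilon/\alpha$ has a hit. The cubes containing two consistent matrices have no hit. They therefore have $p\leq2\epsilon/\alpha$, and \eqref{key} gives $\|\mbX-\mbY\|_{\mathrm{F}}^2\leq16\epsilon\zeta N$.\hfill$\blacksquare$

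\section{Proof of Theorem~\ref{thm_flip}}
\label{app_flip}
Keep the cubes of Appendix~\ref{app_one}, and let $H$ be the number of hits for a fixed pair. By \eqref{product},
\[
\mathbb{E}e^{-3H}\leq\left(1-(1-e^{-3})p\right)^m\leq e^{-3pm/4}.
\]
Thus $e^{\frac34(pm-4H)}$ has mean at most $1$, and Markov's inequality gives
\[
\mathbb{P}\left(p>\frac{4H}{m}+\frac{2\epsilon}{\alpha}\right)\leq e^{-3\epsilon m/(2\alpha)}.
\]
Since $M^2\leq e^{\epsilon m/\alpha}$, all pairs of cubes satisfy $p\leq4H/m+2\epsilon/\alpha$ except with probability $e^{-\epsilon m/(2\alpha)}$. For the cubes containing $\mbX$ and $\mbY$ we have $H\leq d_{\mathrm{H}}(\mathbf{r}_x,\mathbf{r}_y)$. Substituting into \eqref{key} yields
\[
\frac1N\|\mbX-\mbY\|_{\mathrm{F}}^2\leq16\epsilon\zeta+16\alpha\zeta\,\frac{d_{\mathrm{H}}(\mathbf{r}_x,\mathbf{r}_y)}{m},
\]
which is \eqref{err_flip}.\hfill$\blacksquare$

\begin{thebibliography}{99}
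\bibitem{eys} A.~Eamaz, F.~Yeganegi, and M.~Soltanalian, ``From quasi-isometric embeddings to finite-volume property: A theoretical framework for quantized matrix completion,'' arXiv:2311.05052. Statement numbers refer to the version with this title.

\bibitem{davenport} M.~A. Davenport, Y.~Plan, E.~van den Berg, and M.~Wootters, ``1-bit matrix completion,'' \emph{Inf. Inference}, vol.~3, 2014.

\bibitem{klopp} O.~Klopp, J.~Lafond, E.~Moulines, and J.~Salmon, ``Adaptive multinomial matrix completion,'' \emph{Electron. J. Statist.}, vol.~9, 2015.

\bibitem{soni} A.~Soni, S.~Jain, J.~Haupt, and S.~Gonella, ``Noisy matrix completion under sparse factor models,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{srebro} N.~Srebro, N.~Alon, and T.~S. Jaakkola, ``Generalization error bounds for collaborative prediction with low-rank matrices,'' in \emph{Advances in Neural Information Processing Systems 17}, 2004, pp.~1321--1328.

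\bibitem{plan} Y.~Plan and R.~Vershynin, ``Dimension reduction by random hyperplane tessellations,'' \emph{Discrete Comput. Geom.}, vol.~51, 2014.

\bibitem{jacques17} L.~Jacques, ``Small width, low distortions: Quantized random embeddings of low-complexity sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.

\bibitem{xu} C.~Xu and L.~Jacques, ``Quantized compressive sensing with RIP matrices: The benefit of dithering,'' \emph{Inf. Inference}, vol.~9, 2020.

\bibitem{fvp} A.~Eamaz, F.~Yeganegi, D.~Needell, and M.~Soltanalian, ``Harnessing the power of sample abundance: Theoretical guarantees and algorithms for accelerated one-bit sensing,'' arXiv:2308.00695, 2023.

\bibitem{boufounos} P.~T. Boufounos, ``Universal rate-efficient scalar quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

\bibitem{jacques13} L.~Jacques, J.~N. Laska, P.~T. Boufounos, and R.~G. Baraniuk, ``Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

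\bibitem{jacques16} L.~Jacques, ``Error decay of (almost) consistent signal estimations from quantized Gaussian random projections,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016.

\bibitem{dirksen} S.~Dirksen and S.~Mendelson, ``Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing,'' \emph{J. Eur. Math. Soc.}, vol.~23, 2021.

\bibitem{vdv} A.~W. van der Vaart and J.~A. Wellner, \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{awerbuch} B.~Awerbuch and R.~Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol.~74, 2008.

\bibitem{hlp} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya, \emph{Inequalities}, 2nd~ed. Cambridge University Press, 1952.

\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
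\end{thebibliography}

\end{document}
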